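# A Short Proof of the Error Bound for a Hybrid Classifier Based on Boxes and Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short, self-contained proof of Anthony and Ratsaby's generalization error bound for classifiers that label a point of the unit cube by its nearest box. We guess a classifier and a threshold at random and apply Markov's inequality once. The complexity term comes from the probability that the guess is nearly right. Like the original, the bound holds simultaneously for all widths and all numbers of boxes and cutpoints, and its additive term is smaller by a factor of at least four.

## 1 Introduction

In this paper we revisit the *hybrid* classifiers of (Anthony and Ratsaby 2012). These start from labeled boxes in $[0,1]^n$, such as those produced by the logical analysis of data (Boros et al. 1997), and classify all remaining points by proximity to the boxes. The main result of that paper, its Theorem 4.4, bounds the generalization error in terms of the number of boxes, the numbers of cutpoints, and the width with which the training sample is classified. (A journal version is (Anthony and Ratsaby 2014). Our theorem numbers and comparisons refer to the 2012 paper.)

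Our purpose is to prove this theorem by a simpler argument. The only results we assume are Markov's inequality and Tonelli's theorem on exchanging two expectations.

We begin by recalling the original proof and the earlier work on which ours draws. Next, we define the classifiers and express them by an explicit formula. We then state the learning model and prove the bound.

## 2 Error bounds using covers and priors

The proof in (Anthony and Ratsaby 2012) has five steps:

1. A general margin bound in terms of covering numbers, which rests on a symmetrization argument, is quoted from (Anthony and Bartlett 1999).
2. The points of a union of boxes nearest to a given point are analyzed.
3. A cover is built by rounding the cutpoints to a grid, and its size is estimated.
4. A second quoted result, from (Bartlett 1998), makes the bound uniform in the width $\gamma$.
5. A weighted union bound makes it uniform in the numbers of boxes and cutpoints.

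A different approach measures complexity by the prior probability of a set of good classifiers; see (Shawe-Taylor and Williamson 1997) and (McAllester 1999). Our proof follows this 'PAC-Bayesian' approach, and its general tools are known. Lemma 4.1 below is a special case of a bound of (Catoni 2007), in the form given in Theorem 2 of (McAllester 2013). We prove it directly by the usual exponential moment argument, which in this case needs no relative entropy. Priors on real-valued cutpoints appear in (Marchand and Shah 2004) and (Catoni 2007).

Comparing a classifier with a nearby one at an intermediate margin is also standard; see (Bartlett 1998) and (Langford and Shawe-Taylor 2002). The general results closest to our argument are Lemma 1 of (Neyshabur, Bhojanapalli, and Srebro 2018) and Theorem 1 of (Biggs and Guedj 2022). The latter paper also explains how covers correspond to priors. Both results fix $\gamma$ before the sample is drawn, so a further step would be needed to obtain the theorem from them.

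Two observations shorten the argument here. First, a hybrid classifier is given by a formula in minima and maxima, which makes its dependence on the cutpoints evident. Second, the intermediate margin can be drawn at random along with the classifier. This is an instance of using a prior as a 'continuous union bound' (van Erven 2014). As a result, neither the cutpoints nor the widths are discretized, and a single event handles all the parameters.

## 3 The hybrid classifier

### 3.1 Boxes and classifiers

Let $X=[0,1]^n$ and $\mathbb N=\{1,2,\ldots\}$. All norms and distances are taken in the max-norm. For $\mathbf k=(K_1,\ldots,K_n)\in\mathbb N^n$, write $K=\sum_j K_j$. In dimension $j$, take *cutpoints* $a^{(j)}_1<\cdots<a^{(j)}_{K_j}$ in $[0,1]$, and put $a^{(j)}_0=0$ and $a^{(j)}_{K_j+1}=1$. We collect the cutpoints in a vector $a\in[0,1]^K$. A *box* is a set

$$\prod_{j=1}^n\left(a^{(j)}_{r_j},a^{(j)}_{s_j}\right),\qquad 0\le r_j<s_j\le K_j+1.$$

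Let $S_+$ and $S_-$ be two disjoint sets, each a union of boxes. The boxes of $S_+$ are labeled 1 and those of $S_-$ are labeled 0. Set

$$f_\pm(x)=\operatorname{dist}\left(x,\overline{S_\pm}\right),\qquad f=\frac{f_--f_+}{2}.$$

The classifier $\operatorname{sgn}(f)$ takes the value 1 where $f\ge0$ and the value 0 elsewhere. For $B\in\mathbb N$, the class $F(\mathbf k,B)$ consists of all $f$ obtained in this way from at most $B$ boxes, with any choice of $K_j$ cutpoints in each dimension $j$.

We allow one of the two unions to be empty. With the convention $\min\emptyset=\inf\emptyset=\infty$, the function $f$ is then identically $+\infty$ or $-\infty$.

### 3.2 An explicit formula

A labeled box is named by a triple $(r,s,c)$, where $r,s\in\prod_j\{0,\ldots,K_j+1\}$ and $c\in\{0,1\}$ is the label. Let $T(\mathbf k)$ be the set of all such triples, without requiring $r_j<s_j$. Thus

$$|T(\mathbf k)|=2\prod_{j=1}^n(K_j+2)^2.$$

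Given $f\in F(\mathbf k,B)$, list the names of its nonempty boxes, repeating one if necessary, to obtain a list $L\in T(\mathbf k)^B$. The distance to a product of intervals is the largest of the coordinate distances, and the distance to a finite union is the smallest of the distances to its members. Hence

$$f_+(x)=\min_{(r,s,1)\in L}\ \max_{1\le j\le n}\ \max\left\{0,\ a^{(j)}_{r_j}-x_j,\ x_j-a^{(j)}_{s_j}\right\},\tag{1}$$

and $f_-$ is given by the same formula with label 0.

These formulas make sense for *every* $L\in T(\mathbf k)^B$ and *every* $a\in[0,1]^K$, ordered or not. We write $f_{L,a}$ for the function $(f_--f_+)/2$ that they define.

If each cutpoint moves by at most $\eta$, then so does each term in the braces in (1), and therefore so do the maxima and minima of these terms. It follows that

$$\|\hat a-a\|\le\eta\quad\Longrightarrow\quad f_{L,a}-\eta\ \le\ f_{L,\hat a}\ \le\ f_{L,a}+\eta\quad\text{on }X.\tag{2}$$

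(If $L$ has only one label, both functions are the same infinite constant, and (2) still holds.)

## 4 Predictive performance

### 4.1 The probabilistic model

Let $P$ be a Borel probability measure on $Z=X\times\{0,1\}$, and let the sample $\mathbf z=(z_1,\ldots,z_m)$ have distribution $P^m$. For $V\subseteq Z$, let $P_{\mathbf z}(V)=|\{i:z_i\in V\}|/m$. For a labeled point $(x,b)$, we write $y=2b-1\in\{-1,1\}$. The error and the sample error at width $\gamma$ are

$$\begin{aligned}
\mathrm{er}_P(\operatorname{sgn}(f))&=P\left(\{(x,b):\operatorname{sgn}(f(x))\ne b\}\right),\\
\mathrm{er}^\gamma_{\mathbf z}(f)&=P_{\mathbf z}\left(\{(x,b):yf(x)<\gamma\}\right).
\end{aligned}$$

(Anthony and Ratsaby write $b$ in place of $y$, and their accompanying explanation shows that the signed label is meant. Using $b\in\{0,1\}$ can only increase $\mathrm{er}^\gamma_{\mathbf z}(f)$, so our bound covers that reading too.)

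Their theorem states that, with probability at least $1-\delta$, for all $\gamma\in(0,1)$, $\mathbf k\in\mathbb N^n$, $B\in\mathbb N$ and $f\in F(\mathbf k,B)$, the error is at most

$$2\,\mathrm{er}^\gamma_{\mathbf z}(f)+\frac8m\left(\ln\frac{12}{\gamma\delta}+K\ln\frac{24}{\gamma}+2B+2B\sum_{j=1}^n\ln(K_j+2)\right).\tag{3}$$

### 4.2 Guessing a set

The next lemma says that if a randomly guessed set has a fair chance of lying between $U$ and $V$, then the sample frequency of $V$ controls the probability of $U$. By a *random subset* of $Z$ we mean a family of sets $A_\omega$, indexed by a probability space $(\Omega,\pi)$, such that $\{(\omega,z):z\in A_\omega\}$ is measurable.

**Lemma 4.1** *Fix a random subset $A_\omega$ of $Z$, and let $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, the sample $\mathbf z$ has the following property. Whenever $U,V\subseteq Z$ are measurable and $G\subseteq\Omega$ is an event of positive probability on which $U\subseteq A_\omega\subseteq V$, we have*

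$$P(U)\le2P_{\mathbf z}(V)+\frac2m\ln\frac1{\delta\,\pi(G)}.$$

**Proof:** For a fixed measurable set $A$, the independence of the $z_i$ gives

$$\mathbb E_{\mathbf z}\,e^{-mP_{\mathbf z}(A)}=\left(1-(1-e^{-1})P(A)\right)^m\le e^{-mP(A)/2},$$

since $1-e^{-1}\ge1/2$. Exchanging the order of expectations, we see that

$$W(\mathbf z)=\mathbb E_\omega\exp\left(\frac m2P(A_\omega)-mP_{\mathbf z}(A_\omega)\right)$$

has mean at most 1. By Markov's inequality, $W(\mathbf z)\le1/\delta$ with probability at least $1-\delta$. For any such $\mathbf z$, and any $U,V,G$ as in the statement, restricting the expectation to $G$ gives

$$\frac1\delta\ \ge\ W(\mathbf z)\ \ge\ \pi(G)\exp\left(\frac m2P(U)-mP_{\mathbf z}(V)\right).$$

Taking logarithms completes the proof. □

The event $W(\mathbf z)\le1/\delta$ does not involve $U$, $V$ or $G$, so these may be chosen after the sample has been seen.

### 4.3 The generalization error bound

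We now apply the lemma to the set on which a random classifier fails to exceed a random margin.

**Theorem 4.2** *Let $P$ be a probability measure on $Z$, let $m\in\mathbb N$, and let $\delta\in(0,1)$. With $P^m$-probability at least $1-\delta$, simultaneously for all $\gamma\in(0,1)$, all $\mathbf k\in\mathbb N^n$, all $B\in\mathbb N$ and all $f\in F(\mathbf k,B)$,*

$$\mathrm{er}_P(\operatorname{sgn}(f))\le2\,\mathrm{er}^\gamma_{\mathbf z}(f)+\epsilon(m,\gamma,\delta,\mathbf k,B),$$

*where*

$$\epsilon(m,\gamma,\delta,\mathbf k,B)=\frac2m\left(\ln\frac3{\gamma\delta}+K\ln\frac6\gamma+B\ln4+2B\sum_{j=1}^n\ln(K_j+2)\right).$$

**Proof:** Make a random guess $\omega$ as follows. Choose $\hat K_1,\ldots,\hat K_n$ and $\hat B$ independently, each taking the value $i\in\mathbb N$ with probability $2^{-i}$. Given these, choose independently and uniformly a list $\hat L\in T(\hat{\mathbf k})^{\hat B}$, a vector $\hat a\in[0,1]^{\hat K}$ and a threshold $t\in[0,1]$. Put $\hat f=f_{\hat L,\hat a}$ and

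$$A_\omega=\{(x,b):y\hat f(x)\le t\}.$$

This is a random subset of $Z$: there are countably many discrete choices, and for each of them $\hat f(x)$ is continuous in $(\hat a,x)$ or is an infinite constant. Suppose that $\mathbf z$ has the property in Lemma 4.1.

Take any $\gamma$, $\mathbf k$, $B$ and $f=f_{L,a}\in F(\mathbf k,B)$. Let $G$ be the event that

$$(\hat{\mathbf k},\hat B)=(\mathbf k,B),\qquad\hat L=L,\qquad\|\hat a-a\|\le\frac\gamma3,\qquad\frac\gamma3\le t<\frac{2\gamma}3.$$

A uniform point of $[0,1]$ falls within $\gamma/3$ of any given point of $[0,1]$ with probability at least $\gamma/3$. Taking the four conditions in turn, we therefore have

$$\pi(G)\ \ge\ 2^{-K-B}\cdot\Big(2\prod_{j=1}^n(K_j+2)^2\Big)^{-B}\cdot\left(\frac\gamma3\right)^K\cdot\frac\gamma3.\tag{4}$$

On $G$, applying (2) with $\eta=\gamma/3$ shows that, for every $(x,b)\in Z$,

$$\operatorname{sgn}(f(x))\ne b\ \Longrightarrow\ yf(x)\le0\ \Longrightarrow\ y\hat f(x)\le t\ \Longrightarrow\ yf(x)<\gamma.$$

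So, on $G$, the set $A_\omega$ lies between $U=\{(x,b):\operatorname{sgn}(f(x))\ne b\}$ and $V=\{(x,b):yf(x)<\gamma\}$. Lemma 4.1 gives

$$\mathrm{er}_P(\operatorname{sgn}(f))\le2\,\mathrm{er}^\gamma_{\mathbf z}(f)+\frac2m\ln\frac1{\delta\,\pi(G)},$$

and by (4) the last term is at most $\epsilon(m,\gamma,\delta,\mathbf k,B)$. □

Since $3<12$, $6<24$ and $\ln4<2$, a term-by-term comparison shows that $\epsilon(m,\gamma,\delta,\mathbf k,B)$ is less than a quarter of the second summand of (3). Theorem 4.2 therefore implies Theorem 4.4 of (Anthony and Ratsaby 2012) in full.

The *width* of $f$ on $\mathbf z$ is $\gamma(f,\mathbf z)=\min_iy_if(x_i)$, where $z_i=(x_i,b_i)$ and $y_i=2b_i-1$. The sample error at this width is zero, so we also obtain the counterpart of their Theorem 4.5.

**Theorem 4.3** *With $P^m$-probability at least $1-\delta$, for all $\mathbf k\in\mathbb N^n$ and $B\in\mathbb N$, every $f\in F(\mathbf k,B)$ with $\gamma(f,\mathbf z)\in(0,1)$ satisfies*

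$$\mathrm{er}_P(\operatorname{sgn}(f))\le\epsilon\left(m,\gamma(f,\mathbf z),\delta,\mathbf k,B\right).$$

## 5 Conclusions and further work

We have derived the error bound for hybrid classifiers, with better constants, from an explicit formula and one application of Markov's inequality. The four factors in (4) account for the complexity term: they are the chances of guessing the size of the classifier, its labeled boxes, its cutpoints and a suitable threshold. The only geometric fact used was (2), so the same approach could be tried on other distance-based classifiers whose parameters can be perturbed in this way. We have not examined whether the constants are optimal.
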